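\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\J}{\mathrm{J}}

\begin{document}

\title{Short Proofs and Corrections for the Equilibrium Analysis of a Three-Party Deception Game with Insider}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the defender--insider--attacker deception game of Xin, Xu, and Hong, which has scalar actions, smooth utilities concave in each player's own action, and a strongly monotone attacker game. Their main theorem uses three derivative conditions to test whether a weak or strong Deception Stackelberg equilibrium (DSE) is a Hyper Nash equilibrium (HNE). Under their hypotheses, including monotonicity of the leader's reduced utility on one-sided neighborhoods containing the equilibrium, we settle both directions by one sign argument. The conditions are always sufficient. They are necessary except in a degenerate case, which we identify exactly and in which the printed claim is false. We also give an elementary convergence proof for their algorithm, under their concavity, step-size, and tolerance assumptions. It finds a strong DSE and, after a small endpoint correction, a weak DSE whenever one exists.
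\end{abstract}

\begin{IEEEkeywords}
Security game; Deception Stackelberg equilibrium; Hyper Nash equilibrium; Inexact hypergradient
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{ecurity} games with an insider have three levels. A defender commits to an action, the insider reacts, and the attackers respond to both. In the model of Xin, Xu, and Hong \cite{XXH}, the defender also chooses the game parameter that the followers believe. Its optimal commitment gives a Deception Stackelberg equilibrium (DSE). This is called weak (WDSE) if ties are broken against the defender and strong (SDSE) if they are broken in its favor.

If the followers cannot see the defender's action, the relevant solution is instead a Hyper Nash equilibrium (HNE). The main result of \cite{XXH}, Theorem 3.1, is a criterion for a WDSE or SDSE to be an HNE. Its companion, Theorem 4.1, asserts that a hypergradient algorithm finds a WDSE or SDSE.

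Our aim is to simplify the proofs of both results. Neither can be proved verbatim, because each has counterexamples. We prove each one in every instance where it is true and describe the remaining instances exactly. No result of \cite{XXH} is used.

\subsection{Contributions}

\begin{enumerate}
\item Under the hypotheses of \cite[Theorem 3.1]{XXH}, we show that its conditions hold precisely when the DSE is a nondegenerate HNE (Theorem~\ref{thm:main}). The original proof has three separate arguments: smooth sufficiency, nonsmooth sufficiency, and necessity. We read the sign of the derivative directly from the monotonicity hypothesis, which handles all three at once.

\item Under the hypotheses of \cite[Theorem 4.1]{XXH}, we prove convergence from one inner-loop recursion and one outer-loop inequality (Theorem~\ref{thm:alg}). These replace five lemmas, conservative Jacobians, a nonsmooth implicit function theorem, and the convergence theory of \cite{DDKL}. An exact WDSE is obtained if one exists and the endpoints are corrected as we specify.
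\end{enumerate}

\subsection{Related work}

Stackelberg and Nash strategies in security games are compared in \cite{KYKCT}, and under misperception and deception in \cite{CCH}. The derivative-product criterion appears for smooth three-player games in Xu et al.\ \cite[Theorem 1]{XCCHQ}. Their Corollary 1 uses a nonstrict inequality when the equilibrium is unique, and the first part of our Corollary~\ref{cor:strict} is its counterpart here. That only the leader's deviation needs checking is a standard observation; see, e.g., \cite[Sec.~6.1]{Lin}. The role of the endpoints is already visible in the proof in \cite{XXH}.

The algorithm of \cite{XXH} adapts that of Grontas et al.\ \cite{BIG}. Hypergradient errors proportional to an inner tolerance are known in smooth settings \cite[Theorem 1]{Ped}, and related contraction estimates appear in \cite{BIG,GFPS}. Our outer-loop argument is the classical quasi-Fej\'er analysis of subgradient methods \cite{AIS}. These techniques are not new. We show that they suffice here, and we prove the estimates we need.

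\section{Three-party Deception Game Model}

This section fixes conventions and recalls the model of \cite{XXH}.

\subsection{Notation and Preliminaries}

\noindent\textbf{Notation}: We write $\mathbb P_S$ for Euclidean projection onto a closed convex set $S$, and $\J$ for Jacobians. Neighborhoods and derivatives are relative to the strategy interval, so they are one-sided at its ends. The left and right neighborhoods $\delta_-(x)$ and $\delta_+(x)$ are its intersections with $(x-r,x]$ and $[x,x+r)$ for some $r>0$. Remark~\ref{rem:open} covers the convention in which they omit $x$.

\noindent\textbf{Definability}: This refers to a fixed o-minimal structure on the real field. Compositions, derivatives, and zero sets of definable maps are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals, and a definable function of one variable is $C^1$ off a finite set \cite[Secs.~2 and 4]{DM}. We use these facts only to see that the derivative in the criterion exists, and in the last assertion of Corollary~\ref{cor:strict}.

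\subsection{Deception Game Model}

The leader chooses $x\in\Omega_x=[x_{\min},x_{\max}]$ and announces $\theta\in\Theta$. The insider chooses $y\in\Omega_y$, and attacker $i$ chooses $z_i\in\Omega_{z,i}$. All action sets are compact intervals of positive length, and $\z=(z_i)_{i=1}^N$ ranges over the box $\Omega_{\z}=\prod_i\Omega_{z,i}$. The players maximize
\begin{align*}
U_X&=B(x)+f_1(y,\z)x,\\
U_Y&=f_2(x,\theta)y+f_3(x),
\end{align*}
and $U_{Z_i}(x,y,\z,\theta)$, respectively. The true parameter is fixed and is absorbed into $B$. Put $F=(-\partial U_{Z_i}/\partial z_i)_{i=1}^N$.

\begin{assumption}\label{a1}
$\Theta$ is finite and nonempty. Each utility is $C^1$ in the actions and concave in its owner's action.
\end{assumption}

\begin{assumption}\label{a2}
$F$ is $C^1$ in the actions. As a function of $\z$, it is $\mu$-strongly monotone and $\kappa$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
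$B'$ and $\nabla_{\z}f_1$ are Lipschitz. Each $f_2(\cdot,\theta)$ has finitely many zeros. The map $F$ is definable, and $\J_xF$ and $\J_{\z}F$ are $L_F$-Lipschitz in $\z$.
\end{assumption}

Fix $0<\gamma<2\mu/\kappa^2$ and set
\[
\omega=\z-\gamma F,\qquad h=\mathbb P_{\Omega_{\z}}\circ\omega .
\]
Expanding a square shows that $\omega$, and hence $h$, is $\eta$-Lipschitz in $\z$, with $\eta=(1-2\gamma\mu+\gamma^2\kappa^2)^{1/2}<1$. By concavity, the attackers' Nash equilibria are the fixed points of $h$. There is therefore exactly one, denoted $\phi(x,y,\theta)$. With $K=\gamma\max\|\J_{(x,y)}F\|$, its increments satisfy
\[
\|\Delta\phi\|\le K\|(\Delta x,\Delta y)\|+\eta\|\Delta\phi\|,
\]
so $\phi$ is Lipschitz in $(x,y)$.

Call the zeros of $f_2(\cdot,\theta)$ \emph{tie points}. The insider's best-response set $\mathrm{BR}_Y(x,\theta)$ is $\Omega_y$ at a tie point. Elsewhere it is the endpoint of $\Omega_y$ selected by the sign of $f_2$.

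\begin{definition}
The \emph{reduced utility} $V(x,\theta)$ is the minimum (weak case) or maximum (strong case) of $U_X(x,y,\phi(x,y,\theta))$ over $y\in\mathrm{BR}_Y(x,\theta)$. Let $V^*=\sup V$. A WDSE or SDSE is a tuple $(x^*,y^*,\z^*,\theta^*)$ in which $V(x^*,\theta^*)=V^*$, the response $y^*$ attains that minimum or maximum, and $\z^*=\phi(x^*,y^*,\theta^*)$. An $\epsilon$-WDSE needs only $V(x^*,\theta^*)\ge V^*-\epsilon$.
\end{definition}

\begin{definition}
A tuple $(x^*,y^*,\z^*,\theta^*)$ is an HNE if, with $\theta^*$ fixed, no player gains by changing its own action while the other actions stay fixed.
\end{definition}

For each $\theta$, the tie points cut $\Omega_x$ into closed intervals of positive length, called \emph{pieces}. Each piece and tie point is labeled by its $\theta$, which we suppress. On a piece $I$, one endpoint $y_I$ of $\Omega_y$ is a best response throughout. Define
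\[
W_I(x)=U_X(x,y_I,\phi(x,y_I)),\qquad x\in I.
\]
These finitely many functions have a common Lipschitz constant $L$. On $I$ we have $V=W_I$ away from tie points, and everywhere
\begin{equation}\label{eq:compare}
V\le W_I\ \text{(weak case)},\qquad V\ge W_I\ \text{(strong case)}.
\end{equation}
The graph of $\phi(\cdot,y_I)$ is the definable set $\{\z=h\}$. Hence $V$ is differentiable in $x$ off a finite set.

\section{Consistency of Equilibria}

We first state the criterion and then show that its exception really occurs.

\subsection{Consistency between DSE and HNE}

Fix a WDSE or SDSE $(x^*,y^*,\z^*,\theta^*)$. Write $V(x)=V(x,\theta^*)$ and
\[
T_1(x)=\frac{\partial U_X}{\partial x}(x,y^*,\z^*),\qquad T_2(x)=V'(x).
\]
Thus $T_1$ is continuous, and $T_2$ exists on a punctured neighborhood of $x^*$. The conditions of \cite[Theorem 3.1]{XXH} are:
\begin{enumerate}
\item[C1)] $T_1(x^*)=0$;
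\item[C2)] $T_2(x^*)$ does not exist, and $T_1T_2>0$ on a punctured neighborhood of $x^*$;
\item[C3)] $T_2(x^*)$ exists, and $T_1T_2>0$ on a neighborhood of $x^*$.
\end{enumerate}
Call the equilibrium \emph{degenerate} if $T_1(x^*)\ne0$ and every neighborhood of $x^*$ contains a zero of $T_2$. The next two results are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $V$ be monotone on some $\delta_-(x^*)$ and on some $\delta_+(x^*)$. Then one of C1--C3 holds if and only if the given WDSE or SDSE is an HNE and is nondegenerate.
\end{theorem}

The statement in \cite{XXH} is the same without the words ``and is nondegenerate.'' Theorem~\ref{thm:main} therefore proves its sufficiency part in full, and shows that its necessity part fails exactly at degenerate HNE. Under strict monotonicity, a small change to the conditions removes the exception.

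\begin{corollary}\label{cor:strict}
Suppose the monotonicity in Theorem~\ref{thm:main} is strict. Then the equilibrium is an HNE if and only if $T_1(x^*)=0$ or $T_1T_2\ge0$ on a punctured neighborhood of $x^*$. If $B$ and $f_1$ are also definable, the same equivalence holds with $T_1T_2>0$.
\end{corollary}

The necessity argument in \cite{XXH} itself treats the maximum as strict and $V$ as definable, although its assumptions imply neither.

\subsection{Limits of the criterion}

Both examples have one attacker and one parameter value, and satisfy Assumptions~\ref{a1}--\ref{a3}.

\begin{example}\label{ex:flat}
Let all three action sets be $[1,2]$, and let $\psi$ be positive, nondecreasing, and $C^2$. Take
\[
U_X=x\psi(z)/z,\quad U_Y=y,\quad U_Z=-(z-x)^2/2 .
\]
Then $\phi=x$ and $V=\psi$. The profile $(2,2,2)$ is a WDSE and an SDSE. It is also an HNE, because $T_1\equiv\psi(2)/2>0$. Yet for $\psi(z)=z(4-z)$ we have $T_2(2)=0$, so C1--C3 all fail.

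Puncturing the neighborhood in C3 does not by itself repair the criterion. The zeros of $T_2$ accumulate at $2$ when $\psi\equiv1$. They also do so for the strictly increasing $\psi$ with $\psi(1)=1$ and $\psi'(z)=(2-z)^4\sin^2(1/(2-z))$ for $z<2$. Thus neither extra hypothesis can be dropped from the last assertion of Corollary~\ref{cor:strict}.
\end{example}

\begin{example}\label{ex:jump}
For $x\in[0,3/2]$, $y\in[1,2]$, and $z\in[-1,1]$, take
\[
U_X=xy,\quad U_Y=(1-x)y,\quad U_Z=-z^2/2 .
\]
Here $V(x)=2x$ for $x<1$ and $V(x)=x$ for $x>1$. In the weak case $V(1)=1$, so there is no WDSE. The SDSE $(1,2,0)$ satisfies C2 but is not an HNE. Note that $V$ is monotone on $(1,3/2]$, but not on any $[1,1+r)$.
\end{example}

\begin{remark}\label{rem:open}
By Example~\ref{ex:jump}, even sufficiency would fail for an SDSE if $\delta_\pm(x^*)$ omitted $x^*$. For a WDSE the convention is immaterial, because $V$ is continuous at $x^*$. Indeed, on every piece containing $x^*$,
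\[
V(x^*)\le W_I(x^*)=\lim_{I\ni x\to x^*}V(x)\le V(x^*).
\]
\end{remark}

\section{Algorithm for DSE Seeking}

We recall the method of \cite[Sec.~IV]{XXH}. On each piece $I$, fix $y=y_I$ and start from any $x^0\in I$, $\z^0\in\Omega_{\z}$, and $s^0\in\mathbb R^N$. At step $k$, an inner loop with tolerance $\sigma_k>0$ produces $(\z^{k+1},s^{k+1})$. The leader then sets
\begin{align*}
g_k&=\big(\partial_xU_X+(s^{k+1})^\top\nabla_{\z}U_X\big)(x^k,y_I,\z^{k+1}),\\
x^{k+1}&=\mathbb P_I[x^k+\alpha_kg_k],
\end{align*}
where
\begin{equation}\label{eq:steps}
\alpha_k\ge0,\quad \sum_k\alpha_k=\infty,\quad \sum_k(\alpha_k^2+\alpha_k\sigma_k)<\infty .
\end{equation}
The limit $p_I$ on each piece receives the score $W_I(p_I)$, and each tie point receives its value under $V$. The output is a candidate with the highest score, together with its $\theta$.

The hyperplanes bounding $\Omega_{\z}$ divide $\mathbb R^N$ into closed \emph{cells}. On each cell, $\mathbb P_{\Omega_{\z}}$ is affine, and its linear part is a diagonal $0$--$1$ matrix $D$.

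\begin{assumption}\label{a4}
Each $W_I$ is concave.
\end{assumption}

\begin{assumption}\label{a5}
On each piece and for all large $k$, the closed ball of radius $\sigma_k$ about $\omega(x^k,\phi(x^k))$ lies in the interior of one cell.
\end{assumption}

The latter combines Assumption 4.2 of \cite{XXH} with the hypothesis of a single active region in their Theorem 4.1.

\subsection{Inner Loop}

Put $x=x^k$. Starting from $\z^k$, iterate $h(x,\cdot)$ until two consecutive iterates differ by at most $\sigma_k$, and call the last one $\tilde\z^0$. With $\tilde s^0=s^k$, continue by
\[
\tilde\z^\ell=h(x,\tilde\z^{\ell-1}),\qquad \tilde s^\ell=A_\ell+M_\ell\tilde s^{\ell-1}.
\]
Here $A_\ell=D\,\J_x\omega$ and $M_\ell=D\,\J_{\z}\omega$ are evaluated at $(x,\tilde\z^\ell)$, using any cell that contains $\omega(x,\tilde\z^\ell)$. Stop at some $n\ge1$ with $\eta^n\le\sigma_k$, and return $(\z^{k+1},s^{k+1})=(\tilde\z^n,\tilde s^n)$. The rule in \cite{XXH} includes a second stopping test, which we allow but do not need.

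\begin{lemma}\label{lem:inner}
Under Assumptions~\ref{a1}--\ref{a3} and \ref{a5}, the sequence $(g_k)$ is bounded. Moreover, there is a constant $C$ such that, for all large $k$, $W_I'(x^k)$ exists and $|g_k-W_I'(x^k)|\le C\sigma_k$.
\end{lemma}

\subsection{Convergence Analysis}

Appendix~\ref{app:alg} proves Lemma~\ref{lem:inner} and the following theorem. Neither proof uses definability.

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{a1}--\ref{a3}, \ref{a4}, \ref{a5}, and \eqref{eq:steps} hold. On each piece, $x^k$ converges to a maximizer $p_I$ of $W_I$, and the highest score over all candidates is $V^*$. Furthermore:
\begin{enumerate}
\item In the strong case, the output is an SDSE strategy.
\item In the weak case, the output is a WDSE strategy unless it is a limit $p_I$ at a tie point with $V(p_I)<W_I(p_I)$.
\item In the weak case, let $0<t<\min_I|I|$. Before scoring, move each limit that is a tie point a distance $t$ into its piece. The output is then an $Lt$-WDSE strategy. If a WDSE exists, the output is a WDSE strategy for all sufficiently small $t$.
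\end{enumerate}
\end{theorem}

The exception in part 2 is not stated in \cite[Theorem 4.1]{XXH}, although that paper notes that a WDSE may fail to exist. It cannot be removed: Example~\ref{ex:jump} satisfies Assumptions~\ref{a4} and \ref{a5} whenever $\sigma_k<1$, and it has no WDSE.

\section{Conclusion}

Under one-sided monotonicity, the consistency criterion of \cite{XXH} follows from the sign of a derivative beside a maximum, and it misses exactly the degenerate HNE. Under piecewise concavity and the stated step-size and tolerance conditions, convergence of the algorithm follows from two elementary recursions. The consistency proof relies on the leader's action being scalar, and we make no claim for vector actions.

\appendices

\section{}\label{app:main}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

The followers already play best responses. The equilibrium is therefore an HNE exactly when $x^*$ maximizes the concave function $U_X(\cdot,y^*,\z^*)$, whose derivative is $T_1$. If $T_1(x^*)=0$, both sides of the asserted equivalence hold.

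Otherwise we may assume $T_1>0$ near $x^*$, since reflecting the $x$-axis changes the signs of both $T_1$ and $T_2$. Being an HNE now means $x^*=x_{\max}$. The statement ``C2 or C3'' means that $T_2>0$ wherever it exists in some neighborhood of $x^*$.

If $x^*<x_{\max}$, then $V$ is monotone on $\delta_+(x^*)$ and largest at its left end. So $T_2\le0$ just to the right of $x^*$, and both sides fail.

If $x^*=x_{\max}$, then $\delta_-(x^*)$ is a full neighborhood of $x^*$, on which $V$ is monotone and largest at the right end. So $T_2\ge0$ there. Hence C2 or C3 holds exactly when some neighborhood contains no zero of $T_2$, which is nondegeneracy. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:strict}}

As above, we may assume $T_1>0$ near $x^*$. By strictness, $T_2$ vanishes on no open subinterval of $\delta_\pm(x^*)$. If $x^*<x_{\max}$, it follows that $T_2<0$ at points arbitrarily close to $x^*$, so both product conditions fail. If $x^*=x_{\max}$, then $T_2\ge0$ near $x^*$. When $B$ and $f_1$ are definable, so is the zero set of $T_2$ in $\delta_-(x^*)$. This set contains no open interval and is therefore finite. Thus $T_2>0$ on a punctured neighborhood. \hfill$\square$

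\section{}\label{app:alg}

\noindent\textbf{Proof of Lemma~\ref{lem:inner}}

Since $\|A_\ell\|\le K$ and $\|M_\ell\|\le\eta$, all the vectors $s^k$ and $\tilde s^\ell$ have norm at most $R=\max\{\|s^0\|,K/(1-\eta)\}$. Thus $(g_k)$ is bounded.

Fix $k$ as in Assumption~\ref{a5}, and write $x=x^k$, $\sigma=\sigma_k$, and $\bar\z=\phi(x)$. Then $h$ is differentiable at $(x,\bar\z)$, with partial Jacobians $A$ and $M$. As $\phi$ is Lipschitz, its fixed-point equation gives
\[
\Delta\phi=A\,\Delta x+M\,\Delta\phi+o(|\Delta x|).
\]
Because $\|M\|\le\eta<1$, the derivative $\bar s=\phi'(x)$ exists, with $\bar s=A+M\bar s$ and $\|\bar s\|\le R$. By the chain rule, $W_I'(x)$ is the expression for $g_k$ with $(\bar\z,\bar s)$ in place of $(\tilde\z^n,\tilde s^n)$.

The choice of $\tilde\z^0$ gives $\|\tilde\z^0-\bar\z\|\le\eta(\sigma+\|\tilde\z^0-\bar\z\|)$, so
\begin{equation}\label{eq:z}
\|\tilde\z^\ell-\bar\z\|\le\frac{\eta^\ell\sigma}{1-\eta}.
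\end{equation}
Choose an integer $m\ge0$ with $\eta^{m+1}\le1-\eta\le\eta^m$, where $\eta^0=1$. For $\ell>m$, \eqref{eq:z} gives $\|\tilde\z^\ell-\bar\z\|\le\sigma$. Hence $\omega(x,\tilde\z^\ell)$ and $\omega(x,\bar\z)$ are interior to the same cell, and $\|A_\ell-A\|$ and $\|M_\ell-M\|$ are at most $\gamma L_F\sigma$. Now
\[
\tilde s^\ell-\bar s=M_\ell(\tilde s^{\ell-1}-\bar s)+(A_\ell-A)+(M_\ell-M)\bar s .
\]
With $c=\gamma L_F(1+R)$, this yields
\[
\|\tilde s^\ell-\bar s\|\le\eta\|\tilde s^{\ell-1}-\bar s\|+c\sigma\qquad(\ell>m).
\]
Iterating from $\ell=m$ and using $\eta^n\le\sigma$, we obtain
\begin{equation}\label{eq:s}
\|\tilde s^n-\bar s\|\le2R\eta^{n-m}+\frac{c\sigma}{1-\eta}\le\frac{(2R+c)\sigma}{1-\eta}.
\end{equation}
This also holds when $n\le m$, since the left side is at most $2R$. Finally, $\partial_xU_X=B'+f_1$ and $\nabla_{\z}U_X=x\nabla_{\z}f_1$ are bounded and uniformly Lipschitz in $\z$. The lemma follows from \eqref{eq:z} and \eqref{eq:s}. \hfill$\square$

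\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:alg}}

\textbf{Convergence:} Let $p$ be any maximizer of $W_I$, and put $d_k=\max W_I-W_I(x^k)\ge0$. For large $k$, concavity gives $W_I'(x^k)(x^k-p)\le-d_k$. Since projection is nonexpansive, Lemma~\ref{lem:inner} implies
\begin{equation}\label{eq:fejer}
|x^{k+1}-p|^2\le|x^k-p|^2-2\alpha_kd_k+r_k,
\end{equation}
where $r_k=2C|I|\alpha_k\sigma_k+\alpha_k^2g_k^2$ is summable. Summing \eqref{eq:fejer} gives $\sum\alpha_kd_k<\infty$, so $\liminf d_k=0$. By compactness, a subsequence $x^{k_j}$ converges to a maximizer $p_I$. Taking $p=p_I$ in \eqref{eq:fejer} gives
\[
\sup_{k\ge k_j}|x^k-p_I|^2\le|x^{k_j}-p_I|^2+\sum_{k\ge k_j}r_k\longrightarrow0 .
\]

\textbf{Selection:} By continuity, $W_I(p_I)$ is the supremum of $V$ over $I$ with its tie points removed. The tie points are scored separately, so the highest score is $V^*$. In the strong case, \eqref{eq:compare} shows that the value of $V$ at each candidate is at least its score. This proves part 1. In the weak case, value and score agree except as described in part 2.

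For part 3, moving the limits lowers each score by at most $Lt$ and makes every score equal to the value of $V$. The output therefore has value at least $V^*-Lt$. Suppose now that $V^*$ is attained at $(x^*,\theta^*)$. If $x^*$ is a tie point, it is itself a candidate. Otherwise it lies in a piece $I$ with $W_I(x^*)=W_I(p_I)=V^*$. If $p_I$ is not moved, it scores $V^*$. If it is moved, then $p_I\ne x^*$, and concavity gives $W_I=V^*$ on the segment joining them. The moved point lies on this segment as soon as $t\le|x^*-p_I|$. \hfill$\square$

\end{document}
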